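\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\begin{document}
\title{Finite-horizon Continuous-time Markov Decision Processes:
Miller's Theorem for Denumerable State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miller proved in 1968 that a finite-horizon continuous-time Markov decision
process with finitely many states and actions has an optimal policy with finitely
many switches. For a denumerable state space, the general theory gives only a
measurable optimal policy, and a randomized or mixed one under constraints. We
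show that Miller's theorem, read state by state, can fail even for a birth and
death system with bounded rates, but that it fails only on a set of cost functions
of infinite codimension. The result covers population and queueing models with
bounded jumps and linearly growing rates, as well as birth and death systems with
faster rates. For the unconstrained case, we also bound the expected number of
switches at a state when the costs are randomly perturbed. For bounded rates and
degrees, the bound is independent of the number of states, subexponential in the
horizon, and subpolynomial in the inverse size of the perturbation. For the
constrained case, we prove that for almost all costs, the performance vector of
every randomized history-dependent policy is attained exactly by one deterministic
Markov policy with finitely many switches at each state.
\end{abstract}

\section{Introduction}

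Continuous-time Markov decision processes (CTMDPs) are a standard model for the
control of queues, populations and epidemics; see \cite{GH,KR}. Over a finite
horizon the best action depends on the time that is left. For finitely many states
and actions, Miller \cite{Mi} showed that this dependence is simple: some optimal
policy is piecewise constant in time. His theorem underlies later work on games
and on decidability \cite{RS,MSS}. Many queueing and population models, however,
have infinitely many states and unbounded transition rates. For such models, Wei
and Chen \cite{WC} established the existence of optimal policies, with and without
constraints. Their policies come from measurable selection and compactness, and
nothing in the construction prevents infinitely many changes of action during a
single visit to a state. This paper has three goals:
\begin{itemize}
\item[(i)] Determine to what extent Miller's theorem holds for denumerable states
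and unbounded rates;
\item[(ii)] Bound the typical number of switches at a state, independently of the
size of the state space;
\item[(iii)] Obtain constrained-optimal policies that need neither randomization
nor infinitely many switches at a state.
\end{itemize}

For the unconstrained case, the optimality equation on infinite state spaces is
treated in \cite{Pl,Yu} for bounded rates and in \cite{vD,WC,GHH} for unbounded
rates. In particular queueing models, the form of an optimal policy can be deduced
from monotonicity in the remaining time; see, for instance, \cite{Li}. We know of
no general counterpart of Miller's theorem. His proof compares actions through the
Taylor series of their values, and it uses finite dimensionality to conclude that
two actions which tie to all orders remain tied. With infinitely many states this
step is false, and so is the theorem (see Proposition \ref{p:counter}).

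Our main result is that the exceptions have infinite codimension. Take any
Lipschitz family of cost functions with finitely many parameters, and add to all
its members the same random cost. This cost may be arbitrarily small, and it does
not depend on time. Then, almost surely, every member of the family has an optimal
policy with finitely many switches at each state (see Theorem \ref{t:main}). This
contrasts with deterministic optimal control, where extremals with infinitely many
switches can persist under perturbation \cite{Ku}. The proof has two parts. An
accumulation of switches forces the action values to satisfy infinitely many
independent linear relations from a fixed countable list. Concavity of the value
in the cost, together with backward uniqueness for the forward Kolmogorov
equation, shows that each relation uses up one parameter. The second part can be
made quantitative. It bounds the expected number of switches, and it gives an
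approximation scheme whose expected number of stages stays bounded as the error
tends to zero (see Theorems \ref{t:count} and \ref{t:alg}).

For the constrained case, \cite{WC} gives an optimal randomized Markov policy, and
\cite{GHZ} gives an optimal mixture of at most $N+1$ deterministic Markov policies
when there are $N$ constraints. Here a statement about almost every single cost
would not suffice, because the Lagrange multipliers depend on the data and may
place the Lagrangian cost in a null set. Infinite codimension lets us treat all
multipliers at once. We obtain, for almost all costs, a single deterministic
constrained-optimal policy with finitely many switches at each state (see Theorem
\ref{t:con}).

Section 2 describes the model, and Section 3 contains the assumptions and
auxiliary results. Sections 4 and 5 treat the unconstrained and constrained cases.
Section 6 verifies the assumptions for population models and constructs the
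counterexample.

\section{The control model and optimization problems}

We consider the model
$$\{S,\ (A(i),i\in S),\ q(j|i,a),\ c_0(i,a),\ (c_n(i,a),d_n,1\le n\le N)\}$$
on a horizon $[0,T]$. The state space $S$ is finite or denumerable, each action
set $A(i)$ is finite and nonempty, and $K:=\{(i,a):i\in S,\ a\in A(i)\}$. The
rates satisfy $q(j|i,a)\ge0$ for $j\ne i$ and $\sum_jq(j|i,a)=0$. Put
$q^*(i):=\max_{a}|q(i|i,a)|$.

A randomized history-dependent policy is a predictable probability
$\pi(a|\omega,t)$ on $A(\xi_{t-})$, where $\xi_t$ is the state. Together with an
initial distribution $\gamma$, it determines the law of the process \cite{KR,WC},
with expectation $E^\pi_\gamma$. The class of these policies is $\Pi$. The
subclass $\Pi^M$ of randomized Markov policies consists of those of the form
$\pi(a|\xi_{t-},t)$. A deterministic Markov policy is given by a measurable
$f(i,t)\in A(i)$. For a cost function $c$ on $K$, let
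$$V(c,\pi):=E^\pi_\gamma\int_0^T\sum_ac(\xi_t,a)\pi(a|\omega,t)\,dt,
\qquad V_n(\pi):=V(c_n,\pi).$$
A policy is optimal for $c$ if it minimizes $V(c,\cdot)$ over $\Pi$ for every
initial state. It is constrained-optimal if, for the given $\gamma$, it solves
\begin{equation}\label{P}
\text{minimize }V_0(\pi)\text{ over }\pi\in\Pi
\text{ subject to }V_n(\pi)\le d_n,\quad 1\le n\le N.
\end{equation}

\begin{defn}
A function on $[0,T]$ is \emph{piecewise constant} if there are
$0=t_0<\dots<t_m=T$ such that it is constant on each $(t_{k-1},t_k)$. A
\emph{piecewise constant policy} is a deterministic Markov policy $f$ such that
$f(i,\cdot)$ is piecewise constant for every $i\in S$.
\end{defn}

The switching times must be allowed to depend on the state, as a disjoint union of
finite models shows. Under a piecewise constant policy, the action changes finitely
often along every nonexplosive trajectory.

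For vectors $\ell,c$ indexed by $K$, we write
$\langle\ell,c\rangle:=\sum_{i,a}\ell(i,a)c(i,a)$ and
$$(Q\ell)(j):=\sum_{(i,a)\in K}\ell(i,a)q(j|i,a),\qquad j\in S.$$
The space of finitely supported vectors on $K$ is $\mathcal E$, and its unit
vectors are $e_{i,a}$.

\section{Preliminaries}

The first two assumptions are local finiteness and a drift condition. The second
follows from Assumptions 3.1 and 3.3(i) of \cite{WC}.

\begin{ass}\label{a1}
For each $(i,a)\in K$, only finitely many of the rates $q(j|i,a)$ are nonzero.
\end{ass}

\begin{ass}\label{a2}
There are a function $w\ge1$ on $S$ and constants $L,\rho>0$ such that
$q^*(i)\le Lw(i)$ and $\sum_jw^2(j)q(j|i,a)\le\rho w^2(i)$ for all $(i,a)\in K$.
\end{ass}

All costs belong to the space $B_w(K)$ of functions with
$\|c\|_w:=\sup_K|c(i,a)|/w(i)<\infty$. All initial distributions satisfy
$\gamma(w^2):=\sum_i\gamma(i)w^2(i)<\infty$.

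A \emph{restriction} $B$ is a family of nonempty sets $B(t,i)\subseteq A(i)$ that
is piecewise constant in $t$ for each $i$. We denote by $\Pi^M_B$ the randomized
Markov policies that use only these actions. The trivial restriction is denoted by
$A$. The next lemma collects facts of a standard kind (compare
\cite{WC,GHH,GHZ,FMS}). Under Assumption \ref{a1} their proofs are short.

\begin{lem}\label{l:basic}
Under Assumptions \ref{a1} and \ref{a2}, the following hold. For Markov policies
they also hold when the process is started at a time $s\in[0,T]$.
\begin{itemize}
\item[\rm(a)] Under any policy, $E^\pi_\gamma w^k(\xi_t)\le e^{\rho t}\gamma(w^k)$
for $k=1,2$, and the expected number of jumps is at most
$LTe^{\rho T}\gamma(w)$. The probabilities
$x(t,i,a):=E^\pi_\gamma[I_{\{\xi_t=i\}}\pi(a|\omega,t)]$ and
$\bar x(t,i):=\sum_ax(t,i,a)$ satisfy
\begin{equation}\label{fw}
\bar x(t)=\gamma+\int_0^tQx(s)\,ds.
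\end{equation}
Conversely, a measurable family of probabilities $x(t)$ on $K$ that solves
\eqref{fw} is generated, for almost every $t$, by any $\pi\in\Pi^M$ with
$x=\bar x\pi$ almost everywhere.
\item[\rm(b)] For each cost $c$ and restriction $B$, there is a unique function
$U$ with $\sup_{t,i}|U(t,i)|/w(i)<\infty$ such that
\begin{equation}\label{oe}
\begin{gathered}
U(t,i)=\int_t^Tu(s,i)\,ds,\qquad u(t,i):=\min_{a\in B(t,i)}y(t,i,a),\\
y(t,i,a):=c(i,a)+\sum_jq(j|i,a)U(t,j).
\end{gathered}
\end{equation}
For $\pi\in\Pi_B^M$, and for all $\pi\in\Pi$ if $B=A$,
\begin{equation}\label{ver}
V(c,\pi)=\sum_i\gamma(i)U(0,i)
+\int_0^T\sum_{i,a}x(t,i,a)\,[y(t,i,a)-u(t,i)]\,dt.
\end{equation}
\item[\rm(c)] Write $\pi_m\to\pi$ in $\Pi^M$ if
$\int_0^t\pi_m(a|i,s)\,ds\to\int_0^t\pi(a|i,s)\,ds$ for all $t,i,a$. Then $\Pi^M$
is sequentially compact, and the expected cost is jointly continuous in the policy
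and the starting time.
\end{itemize}
\end{lem}

\begin{proof}
(a) Up to its $m$th jump time $T_m$, a process started at a given state remains in
a finite set, so Dynkin's formula applies up to $T_m$. The drift inequality holds
for $w$ as well, because $w(j)-w(i)\le(w^2(j)-w^2(i))/(2w(i))$. Hence
$E^\pi_\gamma w^k(\xi_{t\wedge T_m})\le e^{\rho t}\gamma(w^k)$. Since $q^*\le Lw$,
the expected number of jumps up to $T\wedge T_m$ obeys the stated bound. Letting
$m\to\infty$ gives nonexplosion, the moment bounds and \eqref{fw}. For the
converse, write \eqref{fw} by variation of constants at each state and iterate.
This shows that $\bar x(t,j)$ is at least the probability under $\pi$ of being at
$j$ at time $t$ after at most $m$ jumps. Let $m\to\infty$ and compare total masses.

(b) On a finite subset of $S$, with $U=0$ outside, \eqref{oe} is a Lipschitz
differential equation. Its solution is the optimal cost of the process stopped on
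leaving the subset, so it is bounded by $\|c\|_wTe^{\rho T}w$. Let the subsets
increase to $S$. The sums in \eqref{oe} are finite, so the Arzel\`a--Ascoli theorem
gives a solution. For any solution, apply Dynkin's formula up to $T\wedge T_m$. The
boundary term is at most a constant times
$E^\pi_\gamma[w(\xi_{T_m});T_m\le T]$, which tends to zero by the Cauchy--Schwarz
inequality. Dominated convergence for $c$ and monotone convergence for $y-u$ give
\eqref{ver}. Thus $U$ is the optimal value, and it is unique.

(c) Compactness is weak$^*$ compactness in $L^\infty[0,T]$ with a diagonal
argument. For the process stopped on leaving a finite set, the forward equation is
a finite linear system with bounded coefficients. Its solutions converge uniformly
when the coefficients converge weak$^*$, by the Arzel\`a--Ascoli theorem and
uniqueness. A starting time $s$ is included by multiplying the coefficients by
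$I_{[s,T]}$. So the stopped cost is continuous. By Assumption \ref{a1} and the
bound on the number of jumps, the probability of leaving a large finite set is
small, uniformly over policies and starting times. The remaining cost is then
uniformly small by the Cauchy--Schwarz inequality.
\end{proof}

Let $B^c(t,i)$ be the set of minimizers in \eqref{oe}. When $B=A$ we write
$U_c$, $y_c$ and $A^c$, and we call the numbers $y_c(t,i,a)$ the action values. By
\eqref{ver}, a Markov policy that uses only actions from $A^c$ is optimal from
every state and time.

The last assumption says that the process never forgets its starting point
exactly. For $\pi\in\Pi^M$, let $P^\pi_{s,j}$ be the distribution of $\xi_T$ when
the process starts from $j$ at time $s$.

\begin{ass}\label{a3}
For every $\pi\in\Pi^M$ and $s\in[0,T]$, no nontrivial finite linear combination of
the distributions $P^\pi_{s,j}$, $j\in S$, is zero.
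\end{ass}

\begin{lem}\label{l:ind}
Under Assumptions \ref{a1} and \ref{a2}, each of the following conditions implies
Assumption \ref{a3}.
\begin{itemize}
\item[\rm(a)] There are a function $h\ge1$ and a constant $L'$ such that
$q^*\le L'h$, and $h(j)\le h(i)+1$ whenever $q(j|i,a)>0$. This includes bounded
rates.
\item[\rm(b)] $S\subseteq\mathbb Z$, and all jumps have size $\pm1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We adapt Yudovich's uniqueness argument for the Euler equations \cite{Yud}.
After $m$ jumps from $j$, the jump rate is at most $L'(h(j)+m)$. By comparison with
a linear birth process, the number of jumps has an exponential tail. Hence
$q^*(\xi_t)$ has an exponential tail, uniformly in $t\le T$. Let $\nu$ be finitely
supported on $S$, and let $\nu_t$ be the corresponding combination of the laws of
$\xi_t$, so that $\nu_s=\nu$. There are $C,\varepsilon>0$ such that, by \eqref{fw},
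for all $k>0$ and $s\le t\le t'\le T$,
$$\|\nu_t-\nu_{t'}\|_1\le2\int_t^{t'}\sum_j|\nu_v(j)|q^*(j)\,dv
\le2\int_t^{t'}\big(k\|\nu_v\|_1+Ce^{-\varepsilon k}\big)\,dv.$$
If $\nu_{t'}=0$, Gronwall's inequality gives
$\|\nu_t\|_1\le2CTe^{-\varepsilon k+2k(t'-t)}$. Letting $k\to\infty$ yields
$\nu_t=0$ for $t'-t<\varepsilon/2$. After finitely many such steps, $\nu_T=0$
implies $\nu=0$.

(b) Let $I\subseteq S$ be finite, and start independent copies of the process from
its points. Exchanging two paths after their first meeting, as in Karlin and
McGregor \cite{KM}, shows that $\det(P^\pi_{s,j}(k))_{j,k\in I}$ is the probability
that the copies never meet and end at their starting points. This argument does not
use time homogeneity. The probability is positive, since all copies may stay at
rest.
\end{proof}

We now describe how the action values respond to a change of cost. For
$\ell\in\mathcal E$, let $\nu:=Q\ell$, which is finitely supported, and let
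$\nu^\pm$ be its positive and negative parts. Then
$\langle\ell,y_c(t)\rangle=g^+_\ell(t,c)-g^-_\ell(t,c)$, where
$$g_\ell^+(t,c):=\langle\ell,c\rangle+\sum_j\nu^+(j)U_c(t,j),\qquad
g_\ell^-(t,c):=\sum_j\nu^-(j)U_c(t,j).$$
For $\pi\in\Pi^M$, let $m_j(i,a)$ be the expected time spent at $(i,a)$ during
$[t,T]$, starting from $j$ at time $t$. Define
$$p_\ell^+:=\ell+\sum_j\nu^+(j)m_j,\qquad p_\ell^-:=\sum_j\nu^-(j)m_j,\qquad
\Gamma_{\pi,t}\ell:=p_\ell^+-p_\ell^-=\ell+\sum_j\nu(j)m_j.$$

\begin{lem}\label{l:grad}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[\rm(a)] The functions $g_\ell^\pm$ are concave in $c$ and Lipschitz on
bounded subsets of $[0,T]\times B_w(K)$. If $\pi$ uses only actions from $A^c$,
then $p^\pm_\ell$ are supergradients at $c$:
$$g_\ell^\pm(t,c')\le g_\ell^\pm(t,c)+\langle p_\ell^\pm,c'-c\rangle
\qquad\text{for all }c'\in B_w(K).$$
\item[\rm(b)] For all $\pi\in\Pi^M$ and $t$, the linear map $\Gamma_{\pi,t}$ is
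injective on $\mathcal E$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The value $U_{c'}(t,j)$ is the minimum of $\langle m_j,c'\rangle$ over Markov
policies, and $\pi$ attains it at $c'=c$. The Lipschitz bounds follow from Lemma
\ref{l:basic}(a) and \eqref{oe}.

(b) By \eqref{fw}, $Qm_j=P^\pi_{t,j}-\delta_j$. Therefore
\begin{equation}\label{QG}
Q\Gamma_{\pi,t}\ell=\sum_j\nu(j)P^\pi_{t,j}.
\end{equation}
If $\Gamma_{\pi,t}\ell=0$, then $\nu=0$ by Assumption \ref{a3}, and so
$\ell=\Gamma_{\pi,t}\ell=0$.
\end{proof}

\begin{defn}
A \emph{random perturbation} is a family $\theta=(\theta(i,a))_{(i,a)\in K}$ of
independent random variables, each having a density, such that $\theta\in B_w(K)$
almost surely. Its probability and expectation are written $\mathbb P$ and
$\mathbb E$.
\end{defn}

The perturbation is drawn once and is known to the controller. For example,
$\theta(i,a)$ may be uniform on an arbitrarily short interval about zero. On each
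ball of $B_w(K)$, the map $c\mapsto U_c(t,j)$ is upper semicontinuous for pointwise
convergence, being an infimum of continuous maps. Thus $U_c(t,j)$ is Borel in
$(t,c)$. The events below are projections of Borel sets, so they are universally
measurable and Fubini's theorem applies to them.

\section{Switching times for the unconstrained case}

Let $\mathbb F$ be the countable subfield of $\mathbb R$ generated by the rates.
Let $\mathcal E_{\mathbb F}$ be the countable set of vectors in $\mathcal E$ with
entries in $\mathbb F$.

\begin{defn}
A \emph{relation} for $c$ at time $t$ is a vector $\ell\in\mathcal E_{\mathbb F}$
with $\langle\ell,y_c(t)\rangle=0$. The cost $c$ is \emph{nondegenerate} if, for
each $t\in[0,T]$, its relations at time $t$ span a finite-dimensional space.
\end{defn}

For a family $B_0$ of nonempty sets $B_0(j)\subseteq A(j)$, a selector is a map $f$
with $f(j)\in B_0(j)$ for all $j$. It defines a linear map on $\mathcal E$ by
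$$\Phi_f\ell:=\sum_j(Q\ell)(j)\,e_{j,f(j)}.$$
Let $Z(B_0)$ be the smallest subspace of $\mathcal E$ that contains
$e_{j,a}-e_{j,b}$ for all $j$ and $a,b\in B_0(j)$, and is invariant under $\Phi_f$
for every selector $f$ of $B_0$. This space increases with $B_0$ and is spanned by
elements of $\mathcal E_{\mathbb F}$.

A restriction $B$ has one-sided limits at each time, taken separately for each
state. We call $B$ \emph{tame} if $Z(B_0)$ is finite-dimensional for every such
limit $B_0$. The following lemma develops the lexicographic argument of Miller
\cite{Mi}. Its second case is needed in Section 5.

\begin{lem}\label{l:local}
Under Assumptions \ref{a1} and \ref{a2}, $B^c$ is a tame restriction in each of the
following cases:
\begin{itemize}
\item[\rm(a)] $B=A$ and $c$ is nondegenerate;
\item[\rm(b)] $B$ is tame and $c\in B_w(K)$ is arbitrary.
\end{itemize}
\end{lem}

\begin{proof}
Fix $t_0$ and one side of $t_0$ in $[0,T]$. All times $t\ne t_0$ below lie on that
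side, $s:=|t-t_0|$, and $B_0$ is the limit of $B$ from that side. By \eqref{oe},
\begin{equation}\label{ydot}
\langle\ell,y(t)\rangle=\langle\ell,y(t_0)\rangle
-\int_{t_0}^t\sum_j(Q\ell)(j)u(v,j)\,dv,\qquad\ell\in\mathcal E.
\end{equation}
We claim that, for every $m$, each coordinate of $y$ equals a polynomial in $s$
plus $o(s^m)$. For $m=0$ this is continuity. If it holds for $m$, then it holds for
each $u(\cdot,j)$, since the minimum of finitely many polynomials coincides with
one of them for small $s>0$. Formula \eqref{ydot}, in which the sum is finite, then
gives it for $m+1$.

Let $\hat y(j,a)$ be the resulting formal power series. Let $B_1(j)$ be the set of
actions in $B_0(j)$ whose series is lexicographically least. This least series is
the expansion of $u(\cdot,j)$, and for each $j$,
\begin{equation}\label{incl}
B^c(t,j)\subseteq B_1(j)\quad\text{for all sufficiently small }s>0.
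\end{equation}
By \eqref{ydot}, the formal derivative of $\langle\ell,\hat y\rangle$ is, up to
sign, $\langle\Phi_f\ell,\hat y\rangle$ for any selector $f$ of $B_1$. So the space
$\{\ell:\langle\ell,\hat y\rangle=0\}$ is invariant under these maps, and it
contains $Z(B_1)$. In particular,
\begin{equation}\label{van}
\langle\ell,y(t_0)\rangle=0\quad\text{for all }\ell\in Z(B_1).
\end{equation}
It follows that $Z(B_1)$ is finite-dimensional. Indeed, in case (a) it is spanned
by relations at $t_0$, and in case (b) it lies in $Z(B_0)$.

Take a basis $\ell_1,\dots,\ell_m$ of $Z(B_1)$, and put
$z_k(t):=\langle\ell_k,y(t)\rangle$. The vectors $Q\ell_k$ are supported on one
finite set of states. Hence, by \eqref{ydot} and \eqref{incl}, for small $s>0$
there is a selector $f_t$ of $B_1$ with
$$z_k'(t)=-\langle\Phi_{f_t}\ell_k,y(t)\rangle,\qquad1\le k\le m.$$
The vectors $\Phi_{f_t}\ell_k$ range over a finite subset of $Z(B_1)$, so
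$|z'|\le C|z|$. By \eqref{van} and Gronwall's inequality, $z=0$ for small $s$. Thus
all actions in $B_1(j)$ have the same value, and \eqref{incl} becomes an equality.

For each $j$, therefore, $B^c(\cdot,j)$ is constant on a one-sided punctured
neighbourhood of each time, on either side. By compactness of $[0,T]$, it is
piecewise constant. Its one-sided limits are the families $B_1$, so $B^c$ is tame.
\end{proof}

We come to the main theorem.

\begin{thm}\label{t:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $r\ge0$ be an integer, let
$\lambda\mapsto c_\lambda$ be a locally Lipschitz map from $\mathbb R^r$ to
$B_w(K)$, and let $\theta$ be a random perturbation. Almost surely, the following
hold for all $\lambda\in\mathbb R^r$ simultaneously, with $c:=c_\lambda+\theta$.
\begin{itemize}
\item[\rm(a)] At each time, $c$ has at most $r+1$ linearly independent relations.
In particular, $c$ is nondegenerate.
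\item[\rm(b)] For every state $i$, the set $A^c(t,i)$ of optimal actions is
piecewise constant in $t$. There is a piecewise constant policy that is optimal for
$c$ in $\Pi$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Put $k:=r+2$ and $z:=(t,\lambda)$. Since $\mathcal E_{\mathbb F}$ is countable,
we may fix linearly independent $\ell_1,\dots,\ell_k\in\mathcal E_{\mathbb F}$. It
suffices to show that, almost surely, there is no $z$ at which all of them are
relations.

Suppose they are relations at $z$, and take a Markov policy $\pi$ that uses only
actions from $A^c$. By Lemma \ref{l:grad}(b), the vectors $\Gamma_{\pi,t}\ell_l$
are linearly independent. So their restrictions to some set $F\subseteq K$ with
exactly $k$ elements form an invertible matrix. There are countably many such sets,
and we fix one. Condition on the coordinates of $\theta$ outside $F$, and write
$x\in\mathbb R^k$ for those in $F$. Regard $g_{\ell_l}^\pm(t,c_\lambda+\theta)$ as
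functions $g_l^\pm(x,z)$.

Let $\Sigma$ be the set of tuples $(x,z,P^+,P^-)$, with $P^\pm$ matrices of order
$k$, such that
\begin{itemize}
\item $g_l^+(x,z)=g_l^-(x,z)$ for all $l$;
\item the $l$th row $P_l^\pm$ is a supergradient of $g_l^\pm(\cdot,z)$ at $x$;
\item $P^+-P^-$ is invertible.
\end{itemize}
The conditional law of $x$ has a density. By Lemma \ref{l:grad}(a), it therefore
suffices to prove that the projection of $\Sigma$ to the variable $x$ is Lebesgue
null. By the Lindel\"of property, we may restrict attention to a small
neighbourhood of one point of $\Sigma$. Let $J$ be the value of $P^+-P^-$ at that
point.

Take two tuples $(x,z,P^+,P^-)$ and $(\tilde x,\tilde z,\tilde P^+,\tilde P^-)$ of
$\Sigma$ in this neighbourhood. With a local Lipschitz constant $C$,
\begin{align*}
g_l^+(\tilde x,\tilde z)&\le g_l^+(x,z)+P_l^+(\tilde x-x)+C|z-\tilde z|,\\
g_l^-(x,z)&\le g_l^-(\tilde x,\tilde z)+\tilde P_l^-(x-\tilde x)+C|z-\tilde z|.
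\end{align*}
When we add these inequalities, the function values cancel. Doing the same with the
tuples exchanged, we get
$$(P_l^+-\tilde P_l^-)(x-\tilde x)\le2C|z-\tilde z|,\qquad
(\tilde P_l^+-P_l^-)(\tilde x-x)\le2C|z-\tilde z|.$$
Given $\varepsilon>0$, both row vectors are within $\varepsilon$ of the row $J_l$
if the neighbourhood is small enough. Hence
$$|J_l(x-\tilde x)|\le2C|z-\tilde z|+\varepsilon|x-\tilde x|,\qquad 1\le l\le k.$$
Since $J$ is invertible, a small $\varepsilon$ gives
$|x-\tilde x|\le C'|z-\tilde z|$. The projection is thus a Lipschitz image of a
subset of $\mathbb R^{r+1}$, and it is null in $\mathbb R^{r+2}$.

(b) The first assertion follows from (a) and Lemma \ref{l:local}(a). Order each
$A(i)$, and let $f(i,t)$ be the first element of $A^c(t,i)$. This policy is optimal
by \eqref{ver}.
\end{proof}

\begin{rem}
(a) A random translate of any finite-dimensional Lipschitz family misses the set of
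exceptional costs. This is the sense in which that set has infinite codimension.
The case $r=0$ is Miller's theorem for almost every cost. A shorter horizon is a
terminal segment of a longer one, so one null set serves for all horizons.

(b) For finite $S$ every cost is nondegenerate, and Lemma \ref{l:local}(a) reduces
to the theorem of \cite{Mi}. For the denumerable models considered here, Theorem
\ref{t:main} replaces the measurable policies of \cite{WC,GHH} by piecewise
constant ones.

(c) The comparison of supergradients at two points is borrowed from the theory of
singular sets of convex functions; see \cite{Za}.
\end{rem}

We next estimate the number of switches. For the rest of this section, the cost is
$c+\theta$ for a fixed $c$, the densities of the $\theta(i,a)$ are bounded by
$1/\sigma$, and $\|c+\theta\|_w\le M$ almost surely. The explicit bounds use the
following condition, and from now on $C$ denotes absolute constants.

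\begin{ass}\label{a4}
We have $w\equiv1$ and $q^*\le\Lambda$ with $\Lambda>0$. There is $D\ge2$ such that
each state has at most $D$ actions and at most $D$ successors. Successors are
counted over all actions and include the state itself.
\end{ass}

This condition implies Assumptions \ref{a1}--\ref{a3}. For a state $i$ and distinct
actions $a,b\in A(i)$, define the switching function
$$\varphi(t):=y_{c+\theta}(t,i,a)-y_{c+\theta}(t,i,b).$$
It is continuously differentiable by \eqref{ydot}.

\begin{lem}\label{l:small}
Under Assumptions \ref{a1}--\ref{a3}, there is $\beta$, depending only on $i$, $T$
and the rates, such that
$$\mathbb P(|\varphi(t)|\le\eta)\le\beta\eta/\sigma
\qquad\text{for all }t\in[0,T],\ \eta>0.$$
Under Assumption \ref{a4}, one may take $\beta=D^{C(1+\Lambda T)}$.
\end{lem}

\begin{proof}
Let $\ell:=e_{i,a}-e_{i,b}$ and $\nu:=Q\ell$. There are a finite set
$F\subseteq K$ and $\delta>0$ such that
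\begin{equation}\label{Fd}
\max_{\kappa\in F}|\Gamma_{\pi,t}\ell(\kappa)|\ge\delta
\qquad\text{for all }\pi\in\Pi^M,\ t\in[0,T].
\end{equation}
Otherwise Lemma \ref{l:basic}(c) would give a limit $(\pi,t)$ with
$\Gamma_{\pi,t}\ell=0$, contrary to Lemma \ref{l:grad}(b).

Fix $t$ and take an optimal Markov policy. The coordinates of $p_\ell^\pm$ lie in
$[-\bar p,\bar p]$, where $\bar p:=1+2q^*(i)T$. By \eqref{Fd}, for some
$\kappa\in F$ and some $v\in(\delta/2)\mathbb Z$,
$$p_\ell^+(\kappa)\le v<v+\delta/2\le p_\ell^-(\kappa),$$
or the same holds with the superscripts exchanged. There are at most
$8|F|\bar p/\delta$ such cases. Consider the displayed one, the other being
symmetric, and condition on all coordinates except $x:=\theta(\kappa)$. If the case
occurs at two values $x<\tilde x$, then between them $g_\ell^+$ increases by at
most $v(\tilde x-x)$, and $g_\ell^-$ by at least $(v+\delta/2)(\tilde x-x)$. If
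also $|\varphi(t)|\le\eta$ at both values, then $\tilde x-x\le4\eta/\delta$. Summing
over the cases proves the estimate with $\beta=32|F|\bar p/\delta^2$.

Under Assumption \ref{a4}, rescale time so that $\Lambda=1$. Then $\|\nu\|_1\le4$.
If $T\|\nu\|_1\le1/2$, then $\Gamma_{\pi,t}\ell(i,a)\ge1/2$. Otherwise, \eqref{QG}
and Gronwall's inequality for \eqref{fw} give
$$2\|\Gamma_{\pi,t}\ell\|_1\ge\|Q\Gamma_{\pi,t}\ell\|_1\ge e^{-2T}\|\nu\|_1
\ge e^{-2T}/(2T).$$
In both cases $\|\Gamma_{\pi,t}\ell\|_1\ge e^{-6T}/2$. Put $R:=\lceil12T\rceil+2$,
and let $F$ consist of the pairs whose state can be reached from $i$ in at most
$R+1$ jumps. Then $|F|\le D^{R+2}$. The number of jumps is dominated by a Poisson
variable of mean $T$, which exceeds $R$ with probability at most $e^{2T-R}$. So the
part of $\Gamma_{\pi,t}\ell$ outside $F$ has norm at most
$4Te^{2T-R}\le e^{-6T}/4$. Thus \eqref{Fd} holds with $\delta=e^{-6T}/(4|F|)$, which
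gives the stated $\beta$.
\end{proof}

Let $n_i$ be the number of times in $[0,T]$ at which two distinct actions at $i$
have equal values. Between consecutive such times, the optimal action at $i$ is
unique and constant.

\begin{thm}\label{t:count}
{\rm(a)} Under Assumptions \ref{a1}--\ref{a3}, $\mathbb E\,n_i\le C_iM/\sigma$,
where $C_i$ depends only on $i$, $T$, $w$ and the rates.

{\rm(b)} Under Assumption \ref{a4}, for every state $i$,
$$\mathbb E\,n_i\le\exp\Big(C\sqrt{G\log(DG)}\Big),\qquad
G:=1+(1+\Lambda T)\log D+\log\frac{2M}{\sigma}.$$
\end{thm}

\begin{proof}
Fix $a\ne b$ and $\alpha>0$. Call a zero of $\varphi$ flat if $|\varphi'|<\alpha$
there, and steep otherwise. If there are $m$ distinct flat zeros, then for small
$\eta$ the set $\{t:|\varphi(t)|\le\eta\}$ has measure at least $m\eta/\alpha$.
Fatou's lemma and Lemma \ref{l:small} give
\begin{equation}\label{flat}
\mathbb E\,\#\{\text{flat zeros}\}\le\alpha T\beta/\sigma.
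\end{equation}

(a) By \eqref{oe} and \eqref{ydot}, $|\varphi'|$ is at most $M$ times a constant
that depends only on $i$, $T$, $w$ and the rates. Take $\alpha$ to be a larger
multiple of $M$, and sum \eqref{flat} over $a,b$.

(b) Rescale time and costs so that $\Lambda=M=1$. Necessarily $\sigma\le2$. Choose
$\alpha:=\sigma/(\beta(1+T))\ge e^{-CG}$, so that \eqref{flat} is at most one. We
bound the number of steep zeros deterministically. Since $|y|\le1+2T$, formula
\eqref{ydot} shows that $\varphi'$ has Lipschitz constant $H:=8(1+2T)$. The closed
intervals of radius $\alpha/(2H)$ about the steep zeros are therefore disjoint. At
the ends of each such interval contained in $[0,T]$, the values of $\varphi$ have
opposite signs and modulus at least $\zeta:=\alpha^2/(4H)\ge e^{-CG}$.

Divide $[0,T]$ into $\lceil T/h\rceil$ cells of length at most $h$. On a cell with
left end $t_0$, use the Picard iterates, as in \cite{FRSZ}:
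$$y^{(0)}:=y(t_0),\qquad
y^{(k+1)}(t,j,a):=y(t_0,j,a)-\int_{t_0}^t\sum_lq(l|j,a)\min_{a'}y^{(k)}(s,l,a')\,ds.$$
They satisfy $\|y^{(k)}-y\|_\infty\le(1+2T)(2h)^{k+1}$. Each coordinate of $y^{(k)}$
is continuous and piecewise polynomial of degree at most $k$, with at most $p_k$
pieces, say. The minimum over the actions at one state has at most
$Dp_k(1+kD^2)$ pieces, and there are at most $D$ successors. Hence
$p_{k+1}\le D^4(k+1)p_k$, and $p_k\le(D^4k)^k$ for $k\ge1$.

Take $k:=\lceil\sqrt{G/\log(DG)}\,\rceil$ and $2h:=e^{-C'G/k}$. For a large absolute
constant $C'$, the difference $y^{(k)}(\cdot,i,a)-y^{(k)}(\cdot,i,b)$ approximates
$\varphi$ with error less than $\zeta$. It then changes sign on each of the above
intervals that lies in the cell. Such an interval contains a breakpoint or a root
of a nonzero polynomial piece, so there are at most $2(k+1)p_k$ of them per cell.
Each remaining interval contains an endpoint of a cell. The number of steep zeros
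is thus at most
$$(T/h+2)\big(2(k+1)(D^4k)^k+1\big)\le\exp\Big(C\sqrt{G\log(DG)}\Big),$$
where we used $\log(DG)\le2G$. Summing over at most $D^2$ pairs $a,b$ completes the
proof.
\end{proof}

Lemma \ref{l:small} also controls a simple approximation scheme. Let $S$ be finite
and $\varepsilon>0$. For a vector $W$ on $S$, put
$y^W(i,a):=(c+\theta)(i,a)+\sum_jq(j|i,a)W(j)$. Start from $W(T)=0$ and work
backwards in stages. At the beginning of a stage, choose $f(i)$ to minimize
$y^W(i,\cdot)$ for every $i$. Then solve the linear system
$$-W'(t,i)=y^{W(t)}(i,f(i)),\qquad i\in S,$$
until $y^W(i,f(i))-y^W(i,b)=\varepsilon$ for some $(i,b)$, or until time $0$.

\begin{thm}\label{t:alg}
Under Assumption \ref{a4}, the policy produced by this scheme is
$\varepsilon T$-optimal for every initial state. For every $\varepsilon>0$, the
expected number of stages is at most $1+|S|\,D^{C(1+\Lambda T)}M/\sigma$.
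\end{thm}

\begin{proof}
The function $W$ is the cost of the constructed policy, and
$-W'(t,i)\le\min_ay^{W(t)}(i,a)+\varepsilon$. Dynkin's formula under an optimal
policy gives $0\le W-U_{c+\theta}\le\varepsilon T$.

Normalize to $\Lambda=M=1$. In each stage but the last, some difference
$y^W(i,a)-y^W(i,b)$ passes from a nonpositive value to $\varepsilon$. Its Lipschitz
constant is at most $4(1+2T)$, so it spends time at least $\varepsilon/(4(1+2T))$
in $[0,\varepsilon]$. During that time the corresponding switching function
satisfies $|\varphi|\le(1+4T)\varepsilon$. By Lemma \ref{l:small}, the expected
total of such times, summed over all $i,a,b$, is at most
$|S|D^2T\beta(1+4T)\varepsilon/\sigma$. Dividing by $\varepsilon/(4(1+2T))$ gives
the bound.
\end{proof}

\begin{rem}
(a) Theorems \ref{t:count} and \ref{t:alg} are smoothed bounds in the sense of
\cite{ST}. Fearnley et al.\ \cite{FRSZ} report that optimal actions change rarely
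in their experience. Their method of level $k$ uses of the order of
$\varepsilon^{-1/k}$ time intervals. The bound in Theorem \ref{t:alg} does not
depend on $\varepsilon$.

(b) The bound in Theorem \ref{t:count}(b) does not depend on $|S|$. With the other
parameters fixed, it is polynomial in $D$, grows more slowly than any power of
$M/\sigma$, and is subexponential in $\Lambda T$. We do not know whether a bound
polynomial in $\Lambda T$ holds.
\end{rem}

\section{Deterministic policies for the constrained case}

Fix an initial distribution $\gamma$. Put
$\mathbf V(\pi):=(V_0(\pi),\dots,V_N(\pi))$ and
$\mathcal R_B:=\{\mathbf V(\pi):\pi\in\Pi^M_B\}$. Since \eqref{fw} is preserved by
convex combinations, Lemma \ref{l:basic}(a) shows that $\mathcal R_B$ is convex and
that $\mathcal R_A=\{\mathbf V(\pi):\pi\in\Pi\}$. By Lemma \ref{l:basic}(c),
$\mathcal R_A$ is compact.

\begin{lem}\label{l:pure}
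Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $B$ be a restriction and
$v\in\mathcal R_B$.
\begin{itemize}
\item[\rm(a)] If $v$ is in the relative interior of $\mathcal R_B$, then
$v=\mathbf V(f)$ for a piecewise constant policy $f$.
\item[\rm(b)] Suppose that $v$ minimizes the functional
$z\mapsto\sum_n\lambda_nz_n$ over $\mathcal R_B$. Let $c:=\sum_n\lambda_nc_n$, and
suppose that $B^c$ is a restriction. Then $v\in\mathcal R_{B^c}$, and the
functional is constant on $\mathcal R_{B^c}$.
\item[\rm(c)] If $B$ is tame, then $v=\mathbf V(f)$ for a piecewise constant policy
$f$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We use rapid switching and Brouwer's theorem, a familiar combination in control
theory \cite{Wa}. Let $k$ be the dimension of $\mathcal R_B$. If $k=0$, any
piecewise constant selection from $B$ will do. Otherwise, choose affinely
independent $v^0,\dots,v^k\in\mathcal R_B$ with barycentre $v$, and corresponding
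solutions $x^0,\dots,x^k$ of \eqref{fw}. Let $\mathcal O$ be a closed ball about
$v$ in the affine hull of $\mathcal R_B$, lying in the interior of this simplex.
For $z\in\mathcal O$ with barycentric coordinates $\alpha_l>0$, set
$$\pi_z(a|i,t):=\frac{\sum_l\alpha_lx^l(t,i,a)}{\sum_l\alpha_l\bar x^l(t,i)}.$$
The set on which the denominator vanishes does not depend on $z$, and there we use
the uniform distribution on $B(t,i)$. Then $\pi_z$ is pointwise continuous in $z$,
and $\mathbf V(\pi_z)=z$ by Lemma \ref{l:basic}(a).

For each $m$ and $i$, take a finite partition of $[0,T]$ with mesh at most $1/m$
that includes the breakpoints of $B(\cdot,i)$. On each of its intervals $I$, use
the actions at $i$ in a fixed order, action $a$ for the duration
$\int_I\pi_z(a|i,t)\,dt$. At the partition points use any action allowed by $B$.
This defines a piecewise constant policy $f_{m,z}\in\Pi_B^M$, which is continuous
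in $z$ in the sense of Lemma \ref{l:basic}(c). Moreover, $f_{m,z_m}\to\pi_z$
whenever $z_m\to z$. So the continuous maps $z\mapsto\mathbf V(f_{m,z})$ take
values in $\mathcal R_B$ and converge uniformly on $\mathcal O$ to the identity.
For large $m$, the map $z\mapsto z+v-\mathbf V(f_{m,z})$ sends $\mathcal O$ into
itself. At a fixed point, $\mathbf V(f_{m,z})=v$.

(b) By \eqref{ver}, every policy in $\Pi^M_{B^c}$ attains the minimum. Let
$\pi\in\Pi^M_B$ have performance vector $v$. The integral in \eqref{ver} vanishes
for $\pi$, so its probabilities $x(t)$ are supported on $B^c$ for almost every $t$.
By Lemma \ref{l:basic}(a), they are generated by a policy in $\Pi^M_{B^c}$.

(c) Use induction on the dimension of $\mathcal R_B$. Relative interior points,
including the case of dimension zero, are covered by (a). Any other $v$ minimizes a
linear functional that is not constant on $\mathcal R_B$. For the corresponding
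cost $c$, the restriction $B^c$ is tame by Lemma \ref{l:local}(b). By (b), $v$
belongs to $\mathcal R_{B^c}$, which has smaller dimension.
\end{proof}

\begin{thm}\label{t:con}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let
$c_0,\dots,c_N\in B_w(K)$.
\begin{itemize}
\item[\rm(a)] Add independent random perturbations to $c_0,\dots,c_N$. Almost
surely, for every $\gamma$ and every $\pi\in\Pi$, there is a piecewise constant
policy $f$ with
$$V_n(f)=V_n(\pi),\qquad0\le n\le N.$$
In particular, for all $\gamma$ and $d_1,\dots,d_N$ for which \eqref{P} is
feasible, there is a piecewise constant constrained-optimal policy.
\item[\rm(b)] Add a random perturbation to $c_0$ only. Almost surely, for all
$\gamma$ and $d_1,\dots,d_N$ for which some policy satisfies every constraint
strictly, there is a piecewise constant constrained-optimal policy.
\end{itemize}
\end{thm}

\begin{proof}
We keep the notation $c_n$ for the costs after perturbation. Since $\mathcal R_A$
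is compact, a feasible problem \eqref{P} has a solution.

(a) For each $n$, condition on the other costs, and apply Theorem \ref{t:main} to
the two families $\pm c_n+\sum_{l\ne n}\lambda_lc_l$. Multiplying a cost by a
positive number does not change its relations. Hence, almost surely,
$\sum_n\lambda_nc_n$ is nondegenerate for every nonzero
$\lambda\in\mathbb R^{N+1}$. This event does not involve $\gamma$.

Let $v:=\mathbf V(\pi)$. If $v$ is in the relative interior of $\mathcal R_A$,
apply Lemma \ref{l:pure}(a). Otherwise $v$ minimizes a nonzero linear functional
over $\mathcal R_A$. The corresponding cost $c$ is nondegenerate, so $A^c$ is tame
by Lemma \ref{l:local}(a). Now apply parts (b) and (c) of Lemma \ref{l:pure}.

(b) By Theorem \ref{t:main}, almost surely all the costs
$c_0+\sum_{n=1}^N\lambda_nc_n$ are nondegenerate. Let $v$ be the performance vector
of a constrained-optimal policy. By convexity and strict feasibility, there are
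Lagrange multipliers $\lambda_n\ge0$ such that $v$ minimizes
$z_0+\sum_{n=1}^N\lambda_nz_n$ over $\mathcal R_A$. We conclude as in (a).
\end{proof}

\begin{rem}
The constrained-optimal policies of \cite{WC} are randomized, and those of
\cite{GHZ} are mixtures of measurable deterministic policies. Those results allow
more general models and need no perturbation. Theorem \ref{t:con} gives exact
optimality with one deterministic policy, described at each state by a finite list
of times and actions. The idea of replacing randomization by changes of action
between jumps appears in \cite{Fe} for the discounted criterion.
\end{rem}

\section{Examples}

The first example shows the range of the assumptions.

\begin{exm}\label{e1}
(Controlled population and queueing models.) Let $S=\{0,1,2,\dots\}^m$, and let
$|i|$ be the sum of the coordinates of $i$. Suppose that the action sets are
finite, the possible increments form a finite set, and the costs grow at most
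polynomially in $|i|$. Assume one of the following conditions.
\begin{itemize}
\item[(C1)] $q^*(i)\le L_0(1+|i|)$ for some constant $L_0$.
\item[(C2)] $m=1$, the increments are $\pm1$, the birth rates grow at most
linearly, and the death rates grow at most polynomially.
\end{itemize}
Condition (C1) covers networks with infinite-server stations or impatient
customers, and multitype branching systems with bounded offspring numbers. It also
covers the birth and death system of \cite[Section 6]{WC} with finitely many
control levels. Condition (C2) covers logistic population models.
\end{exm}

\begin{prop}
The models of Example \ref{e1} satisfy Assumptions \ref{a1}--\ref{a3}. Hence
Theorems \ref{t:main}, \ref{t:count}{\rm(a)} and \ref{t:con} apply to them.
\end{prop}

\begin{proof}
Assumption \ref{a1} is clear. Take $w(i):=(1+|i|)^p$, with $p\ge1$ so large that
the rates and costs are $O(w)$. A jump increases $w^2$ by $O((1+|i|)^{2p-1})$, and
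the jumps that increase it have total rate $O(1+|i|)$. This gives Assumption
\ref{a2}. Under (C1), apply Lemma \ref{l:ind}(a) with $h(i):=1+|i|/b$, where
$b\ge1$ bounds the increments of $|i|$. Under (C2), apply Lemma \ref{l:ind}(b).
\end{proof}

The second example shows that the exceptional costs cannot be dispensed with.

\begin{prop}\label{p:counter}
There is a birth and death model on $\{0,1,2,\dots\}$, with at most two actions per
state, birth and death rates in $[1/2,2]$, a bounded cost and $T=1$, in which no
piecewise constant policy is optimal.
\end{prop}

\begin{proof}
Action $0$ has birth rate one at every state, death rate one at every positive
state, and cost zero. Its generator is
$$(\Delta v)_0=v_1-v_0,\qquad(\Delta v)_k=v_{k+1}+v_{k-1}-2v_k\quad(k\ge1).$$
Let $\chi:=(1,-1,-1,1,1,-1,-1,1,\dots)$, with period four. Then $\Delta\chi=-2\chi$
and $\chi_1=\chi_2$. State $1$ has a second action with birth rate $2$, death rate
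$1$ and cost zero. Each state $k\ge3$ has a second action with both rates equal to
$1+\varepsilon_k\chi_k$ and with cost $2\varepsilon_ke^{2/k}$, where
$\varepsilon_k\in(0,1/2]$ will be chosen below. Denote this provisional cost
function by $c^*$.

The differential form of the optimality equation is $W'=-\Delta W+g(W)$, where
$g_0=g_2=0$ and
$$g_1(W)=(W_1-W_2)^+,\qquad
g_k(W)=\varepsilon_k\big(-\chi_k(\Delta W)_k-2e^{2/k}\big)^+\quad(k\ge3).$$
The right side is Lipschitz on $\ell^\infty$, uniformly in the $\varepsilon_k$. We
solve the equation on $[0,1]$ with the initial condition $W(0)=\chi$. Let $W^{(k)}$
be the solution obtained by setting $\varepsilon_j=0$ for $j>k$. Gronwall's
inequality gives
\begin{equation}\label{tail}
\|W-W^{(k)}\|_\infty\le C\sup_{j>k}\varepsilon_j.
\end{equation}

For $t\le1/k$ we have $W^{(k)}(t)=e^{2t}\chi$. For $t=1/k+s$ with small $s>0$, put
$X:=W^{(k)}-e^{2t}\chi$. By continuity, the terms $g_j$ with $3\le j<k$ still
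vanish. Moreover,
$$g_1=(X_1-X_2)^+,\qquad
g_k=\varepsilon_k\big(2e^{2t}-2e^{2/k}-\chi_k(\Delta X)_k\big)^+.$$
Hence $\|X\|_\infty=O(s^2)$ and $X_k=2\varepsilon_ke^{2/k}s^2+O(s^3)$. For $j\ne k$,
$|X_j'|$ is at most a constant times the largest of $|X_l|$, $|l-j|\le1$. Induction
on the distance from $k$ gives $X_j=O(s^{2+|j-k|})$. For $2\le j<k$ it follows that
$$X_j'=-X_{j+1}+O(s^{2+k-j}).$$
Integrating successively, we find that $W_2^{(k)}-W_1^{(k)}=X_2-X_1$ is asymptotic
to a positive multiple of $(-1)^ks^k$.

So there is $t_k\in(1/k,1/(k-1))$ at which $W_2^{(k)}-W_1^{(k)}$ is nonzero with
sign $(-1)^k$. This value depends only on $\varepsilon_3,\dots,\varepsilon_k$. By
\eqref{tail}, we can choose the $\varepsilon_k$ successively so small that
\begin{equation}\label{alt}
(-1)^k\big(W_2(t_k)-W_1(t_k)\big)>0\qquad\text{for all }k\ge3.
\end{equation}

Finally, take the bounded cost $c(i,a):=c^*(i,a)+\sum_jq(j|i,a)W_j(1)$. The function
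$W(t)-W(1)$ solves \eqref{oe} for $c$, so it equals $U_c$. The difference between
the values of the two actions at state $1$ is therefore $W_2-W_1$. Starting from
state $1$, the process is in that state at any given time with positive probability.
By \eqref{ver} and \eqref{alt}, an optimal deterministic Markov policy must use at
state $1$ the action $0$ almost everywhere near $t_k$ for even $k$, and the other
action almost everywhere near $t_k$ for odd $k$. It is not piecewise constant.
\end{proof}

\begin{rem}
The model of Proposition \ref{p:counter} satisfies Assumption \ref{a4}. By Theorem
\ref{t:main}, an arbitrarily small random change of its cost almost surely removes
all but finitely many switches at every state. We do not know whether Theorem
\ref{t:main} remains true without Assumption \ref{a3}. In particular, general
multidimensional models with superlinear rates are not covered by Lemma
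\ref{l:ind}.
\end{rem}

\end{document}
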